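# Benign Overfitting Beyond the Frobenius Norm: Sharp Thresholds for Schatten Margin Maximization and Muon in Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow is biased towards margin maximization in the Frobenius norm. In two-layer leaky ReLU networks trained on nearly orthogonal data, this bias is known to produce benign overfitting. Muon and related optimizers are biased towards other Schatten norms, and we analyze the resulting networks for every order $p>2$. For $n$ samples from Gaussian clusters at $\pm\mu\in\mathbb R^d$, with a small fraction of one class mislabeled, all maximum-margin networks undergo a sharp transition at $\|\mu\|^4=\theta_*^2\,d\,n^{-1/(p-1)}$. Above it they overfit benignly, and below it they do no better than chance. Gradient flow needs only $\|\mu\|^4\gg d/n$, whereas for the spectral norm the threshold is of order $d$. We also compute the limit of Muon itself, with momentum and a constant step size in an explicit range. It fails on the same linear problem, yet overfits benignly on XOR clusters, where the limit of gradient flow is no better than chance. The reason is that for $p>2$ the network stores each training example in its own activation pattern, instead of averaging the examples.

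## 1 Introduction

Neural networks can fit noisy labels exactly and still predict well. A leading explanation for this *benign overfitting* is that the training algorithm selects an interpolator of large margin. Frei, Vardi, Bartlett and Srebro [FVBS23] made this rigorous for two-layer leaky ReLU networks on nearly orthogonal data. They proved that every KKT point of Frobenius-norm margin maximization classifies like an almost uniform average of the examples, and that averaging removes the noise.

The norm in which the margin is maximized depends on the optimizer. For Muon [J+24] it is the spectral norm, and the Schatten norms $S_p$ with $2\le p\le\infty$ interpolate between the two cases. Is benign overfitting a consequence of margin maximization, or of the particular geometry of gradient descent? A linear classifier with a weight vector cannot distinguish these explanations, because all Schatten norms of a vector coincide.

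We answer the question for the architecture and the high-dimensional regime of [FVBS23].

1. **The structure of maximum-margin networks changes at $p=2$.** For every $p>2$, each solution is close in Frobenius norm to a matrix that gives each example its own sign pattern. For finite $p$, the average of the examples survives as a rank-two spike, which we identify exactly (Proposition 3.3).
2. **Benign overfitting has a sharp threshold that depends on $p$.** Under one-sided label noise, the clean test error of every solution jumps from $1/2$ to $0$ as $n^{1/(p-1)}\|\mu\|^4/d$ crosses an explicit constant. For $p=\infty$ we locate the threshold up to constants (Theorem 4.2). Thus each $p>2$ has a polynomially wide range of signal strengths in which gradient flow is asymptotically optimal and margin maximization is useless. In the spectral norm, adding samples can raise the error from $0$ to $1/2$ (Theorem 4.4).
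3. **Muon converges to a network of this kind.** We find its limiting direction and its asymptotic decision rule on Gaussian mixtures (Proposition 3.4 and Theorem 5.1). The rule is nonlinear. It shares the failure above, and it overfits benignly on XOR clusters at every noise rate below $1/2$. Benign overfitting with a nonlinear boundary was one of the questions left open in [FVBS23].

The signal affects the optimal margin only at second order, so a leading-order estimate of the margin cannot locate the threshold. Our proofs expand the optimal value of the non-convex margin problem to second order and use stability of this expansion to determine the solutions.

### Related work

**Benign overfitting.** Results for leaky ReLU networks and their smoothed versions include [FCB22, FVBS23, KGMMN24, Has25]. For XOR data, benign overfitting after finitely many steps of gradient descent was proved in [XWFVH24, MZC24]. All of these concern Euclidean gradient methods. The influence of the norm on benign overfitting is studied in [DRSY22, BS26]. The work closest to ours in subject is that of Braun, Hashimoto and Imaizumi [BHI26], on overfitting under spectral gradient descent; we have not made a theorem-by-theorem comparison with it. We know of no earlier determination of the test error of Schatten maximum-margin nonlinear networks. Collapse to the majority label is a classical phenomenon for high-dimensional linear classifiers with an intercept [HMN05]. Our networks have no intercept, and whether they collapse depends on the norm.

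**Implicit bias.** Gradient flow on homogeneous networks that fit the data converges in direction to KKT points of margin maximization [LL20, JT20]. On nearly orthogonal data these have rank at most two [FVBSH23]. Related margin results hold for steepest descent in any norm [TGKV25], and for Muon on linear models [FST25] and on smooth homogeneous models [GV26]. In linear and deep linear models, spectral descent can help minority classes early in training [VDZST25] and can lose the simplicity bias of gradient descent [DZR26]. The value $p=2$ also appears as a dividing line in Rademacher complexity bounds [GRS18], and the weakness of the spectral norm as a capacity constraint is shown in [VSS22]. Those are worst-case statements about function classes. Ours concern the networks that are actually selected.

## 2 Preliminaries

**Notation.** The norm $\|M\|_{S_p}$ is the $\ell_p$ norm of the singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We write $\|M\|_F$ for $p=2$ and $\|M\|_{\rm op}$ for $p=\infty$. The matrix $\operatorname{polar}(M)$ is obtained by replacing each nonzero singular value by one.

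All limits are taken as $n\to\infty$. The dimension, width, cluster means, step size and initialization scale may depend on $n$. Other parameters are fixed, and constants may depend on them. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Euclidean and spectral norms. "With high probability" means with probability tending to one.

**The setting.** The width $m$ is even. The output weights are fixed at $a_j=c/\sqrt m$ for $j\in J_c$, where $c\in\{+,-\}$ and $|J_+|=|J_-|=m/2$. For $W\in\mathbb R^{m\times d}$ and $\gamma\in[0,1)$, the network is
$$f(x;W)=F(Wx),\qquad F(h)=\sum_{j=1}^m a_j\phi(h_j),\qquad \phi(t)=\max(t,\gamma t).$$
The map $F$ is 1-Lipschitz and positively homogeneous. We write $\phi(t)=\gamma_1t+\gamma_2|t|$ and set
$$\gamma_1=\tfrac{1+\gamma}2,\qquad \gamma_2=\tfrac{1-\gamma}2,\qquad g=\tfrac{\gamma_2}{\sqrt2},\qquad \psi(t,\sigma)=\mathbb E\,\phi(t+\sigma Z),\quad Z\sim\mathsf N(0,1).$$

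The training inputs are the rows of $X\in\mathbb R^{n\times d}$, and the labels form $\mathbf y\in\{\pm1\}^n$. Let $I_c=\{i:y_i=c\}$ and $n_c=|I_c|$. The Schatten margin problem is
$$\min\ \|W\|_{S_p}\quad\text{subject to}\quad y_if(x_i;W)\ge1\ \text{ for all } i,\qquad \operatorname{rowspan}(W)\subseteq\operatorname{rowspan}(X).\tag{1}$$
Projecting the rows of $W$ onto the span of the data preserves the outputs and cannot increase the norm. The last constraint is therefore automatic for $p<\infty$. For $p=\infty$ it selects the minimizers that lie in the space containing all of Muon's updates.

Let $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$, where $\ell$ is the exponential or logistic loss. Muon with step size $\alpha$, momentum $\beta\in(0,1)$ and exact orthogonalization is
$$M_t=\beta M_{t-1}-\nabla\hat L(W_t),\qquad W_{t+1}=W_t+\alpha\operatorname{polar}(M_t),\qquad M_{-1}=0.\tag{2}$$
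Any value $\phi'(0)\in[\gamma,1]$ may be used. The entries of $W_0$ are independent $\mathsf N(0,\omega^2)$ with $\omega>0$.

## 3 Maximum-Margin Networks and Muon on Nearly Orthogonal Data

In this section the training data are deterministic.

**Definition 3.1.** Let $K=XX^\top/d$ and $\epsilon=n\max_{i,k}|(K-I)_{ik}|$. The data are *nearly orthonormal* if $\epsilon\to0$ and $n_c/n\to\rho_c>0$ for both labels $c$.

The rows of $Q=K^{-1/2}X/\sqrt d$ then form an orthonormal basis for the span of the data.

**Definition 3.2.** Neuron $j$ *matches* example $i$ if $a_jy_i>0$. A *code matrix* is a matrix $U\in\mathbb R^{m\times n}$ with entries $\pm\sqrt{2/m}$ on matching pairs and $0$ elsewhere.

A code matrix has unit columns, so $\|U\|_F=\sqrt n$. To describe averages over neurons and examples we use two matrices with orthonormal columns,
$$A=\sqrt{2/m}\,\big[\mathbf 1_{J_+},\,-\mathbf 1_{J_-}\big],\qquad Y=\big[\mathbf 1_{I_+}/\sqrt{n_+},\ -\mathbf 1_{I_-}/\sqrt{n_-}\big].$$
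For a $2\times2$ matrix $B$ indexed by $\{+,-\}$, define
$$r_c(B)=\frac{\gamma_1B_{cc}+\min(B_{-c,c},\,\gamma B_{-c,c})}{\gamma_2},\qquad r(B)=\sum_c\sqrt{\rho_c}\,r_c(B).$$
For $2<p<\infty$, let
$$s=n^{\frac1{2(p-1)}},\qquad B^\star=\operatorname*{argmax}_B\Big\{r(B)-\tfrac1p\|B\|_{S_p}^p\Big\}.\tag{3}$$
The maximizer is unique by strict concavity. For $p=\infty$ we put $s=1$.

**Proposition 3.3.** *Suppose the data are nearly orthonormal, $m\ge n^2$ and $2<p\le\infty$. Write a solution of (1) as $W=HQ/(g\sqrt d)$. The following hold uniformly over all solutions.*

1. *There is a code matrix $U$ with $\|H-U\|_F=o(\sqrt n)$.*
2. *If $p<\infty$, then $\|H/s-AB^\star Y^\top\|_{\rm op}\to0$.*
3. *If $p=\infty$, then $1-o(1)\le\|H\|_{\rm op}\le1$ for large $n$, and $\|HY-A\|_F^2\le\frac{4\gamma_1}{\gamma_2}|\rho_+-\rho_-|+o(1)$.*

The proof is in Appendix A. The code carries almost all of the Frobenius mass and supplies almost all of the training margin. The spike in part 2 carries the class averages.

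Muon finds such a code in its random initialization. Let $\xi_{ji}$ be the sign of $(W_0x_i)_j$. Let $U_0$ have entries $\sqrt{2/m}\,\xi_{ji}$ on matching pairs and zero elsewhere, and define $U_0'$ in the same way on the non-matching pairs. Put $\hat y=\mathbf y/\sqrt n$ and
$$T_\beta=\beta_1U_0+\beta_2U_0',\qquad \beta_1=\frac{1+\beta}{\sqrt{2+2\beta^2}},\qquad\beta_2=\frac{1-\beta}{\sqrt{2+2\beta^2}}.$$

**Proposition 3.4.** *Suppose the data are nearly orthonormal, $m/n^2\to\infty$, $\omega^2mnd\to0$, and*
$$\log n\ \ll\ \alpha\sqrt d\ \ll\ \min(\sqrt n,\,1/\epsilon).\tag{4}$$
*With high probability over $W_0$, the iterates (2) classify all training examples correctly for every $t\ge2$, the loss tends to zero, and $W_t/(\alpha t)$ converges as $t\to\infty$ to a matrix $W_\infty$ with*
$$\big\|W_\infty-\big(a\hat y^\top+T_\beta(I-\hat y\hat y^\top)\big)Q\big\|_{\rm op}=o(1).$$
*The spectral margin $\min_iy_if(x_i;W_\infty)/\|W_\infty\|_{\rm op}$ is a fraction $\beta\sqrt{2/(1+\beta^2)}+o(1)$ of the largest possible.*

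The proof is in Appendix B. For the customary value $\beta=0.95$, the fraction exceeds $0.97$.

## 4 A Sharp Threshold for Benign Overfitting

A *cluster distribution* is given by means $\mu^{(1)},\dots,\mu^{(k)}$ and a fixed law of a pair $(q,y)\in[k]\times\{\pm1\}$ with $\rho_c=\mathbb P(y=c)>0$. The input is $x=\mu^{(q)}+z$, where $z\sim\mathsf N(0,I_d)$ is independent of $(q,y)$. The training examples are i.i.d. We make two assumptions, the first of which corresponds to Assumption (CL2) of [FVBS23].

- **(A1)** $d\gg n^2\log n$ and $d\gg n\max_q\|\mu^{(q)}\|^2$.
- **(A2)** $m\gg n^2$.

**Lemma 4.1.** *Under (A1), with high probability, $|n_c/n-\rho_c|\le n^{-1/3}$ and*
$$\epsilon\le \frac{Cn}{d}\Big(\max_q\|\mu^{(q)}\|^2+\sqrt{d\log n}\Big)=o(1).$$

Our main example is the distribution $\mathsf P_\eta$, for $\eta\in[0,1/2)$. The clean label $\tilde y$ is uniform on $\{\pm1\}$ and $x=\tilde y\mu+z$. A negative label is recorded as positive with probability $\eta$, and positive labels are recorded correctly. Thus $\rho_\pm=(1\pm\eta)/2$.

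We measure the clean error $\operatorname{err}(W)=\mathbb P(\tilde yf(x;W)\le0)$ on a fresh example. An interpolator with $\operatorname{err}(W)\to0$ overfits benignly, and $1/2$ is the error of guessing. The relevant signal strength is
$$\theta_n=s\,\|\mu\|^2/\sqrt d.$$
For $p<\infty$, let $v_c=(1-\eta)/(2\sqrt{\rho_c})$ and $u=B^\star v$, and define
$$\Psi(t)=\psi(tu_+,\sqrt{\rho_+})-\psi(-tu_-,\sqrt{\rho_-}).\tag{5}$$

**Theorem 4.2.** *Let the data come from $\mathsf P_\eta$, assume (A1) and (A2), and let $\theta_n\to\theta\in[0,\infty]$. The following limits hold in probability, uniformly over all solutions $W$ of (1).*

**(a)** *Let $2<p<\infty$ and $0<\eta\le\frac{1-\gamma^2}{1+\gamma^2}$. There is a unique $\theta_*>0$ with $\Psi(-\theta_*)=0$, and*
$$\operatorname{err}(W)\to\begin{cases}1/2&\text{if }\theta<\theta_*,\\ 0&\text{if }\theta>\theta_*.\end{cases}$$

**(b)** *Let $p=\infty$. There is $c_0>0$, depending only on $\gamma$, such that $\operatorname{err}(W)\to1/2$ if $\theta<c_0\eta$, while $\operatorname{err}(W)\to0$ if $\eta\le c_0$ and $\theta>4$. The first conclusion holds for every feasible $W$ whose norm is within a factor $1+c_0\eta^2$ of the minimum.*

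**(c)** *If $\eta=0$, then $\operatorname{err}(W)\to0$ for all $2<p\le\infty$ and all $\theta>0$.*

Part (c) shows that the failure is caused by the mislabeled examples: at any fixed $\theta>0$, clean labels give vanishing error. The next statement is the comparison with gradient flow. It is a direct consequence of the structure theorem of [FVBS23].

**Proposition 4.3.** *Let the data come from $\mathsf P_\eta$, with $\gamma>0$ and $\eta\le\gamma^2$. Assume (A1) and $n\|\mu\|^4/d\to\infty$. With high probability, every KKT point $W$ of Frobenius margin maximization, and hence the limiting direction of gradient flow, satisfies $\operatorname{err}(W)\le\exp(-n\|\mu\|^4/(Cd))$.*

Fix any $p>2$ and any sufficiently small $\eta>0$. Throughout the range
$$d/n\ \ll\ \|\mu\|^4\ \ll\ d\,n^{-1/(p-1)},$$
every Frobenius KKT point overfits benignly, while every $S_p$ maximum-margin network is at chance. In this range not even global optimality of the margin implies benign overfitting.

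For the spectral norm, failure also occurs at much stronger signals once the sample is large. The next theorem does not assume (A1) or (A2).

**Theorem 4.4.** *Let the data come from $\mathsf P_\eta$ with $\eta>0$, and let $p=\infty$. If $\|\mu\|^2\ll n\ll\min(d,m)$, then $\operatorname{err}(W)\to1/2$ in probability, uniformly over the solutions of (1).*

For example, take $\|\mu\|^2=d^{0.9}$, $m\asymp d$ and a small $\eta>0$. With $n\asymp d^{0.05}$ samples the error tends to $0$ by Theorem 4.2(b). With $n\asymp d^{0.95}$ samples it tends to $1/2$. The proofs for this section are in Appendix C.

## 5 Benign and Harmful Overfitting under Muon

Consider any cluster distribution with $\langle\mu^{(q)},\mu^{(q')}\rangle/\sqrt d\to\Gamma_{qq'}\in\mathbb R$. Let $(q',y')$ be the cluster and label of a random example. For each cluster $q$, set
$$\nu_q=\mathbb E[y'\Gamma_{qq'}],\qquad \tau_{q,c}=\mathbb E\Big[\mathbb 1\{y'=c\}\big(1+(\Gamma_{qq'}-c\nu_q)^2\big)\Big],\qquad \varsigma_{q,c}=\sqrt{2\beta_1^2\tau_{q,c}+2\beta_2^2\tau_{q,-c}}.$$

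**Theorem 5.1.** *Assume (A1), (A2), $\omega^2mnd\to0$ and $\log n\ll\alpha\sqrt d\ll\min\big(\sqrt n,\sqrt{d/(n^2\log n)}\big)$. With high probability Muon converges in direction to an interpolating network $W_\infty$. For a test input $x$ from cluster $q$,*
$$\frac{2f(x;W_\infty)}{\sqrt n}\ \longrightarrow\ \Psi_q:=2\gamma_1\nu_q+\gamma_2\Big(\mathbb E|\nu_q+\varsigma_{q,+}Z|-\mathbb E|\nu_q+\varsigma_{q,-}Z|\Big)$$
*in probability over the data, the initialization and $x$.*

The first term of $\Psi_q$ is the score of the sample average $\sum_iy_ix_i$. The second compares how strongly $x$ projects onto the inputs of each class, as a nearest-subspace classifier would. This second term can be harmful.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let the data come from $\mathsf P_\eta$ with $0<\eta\le1/4$ and $\|\mu\|^2/\sqrt d\to\theta<\infty$. There is $\theta_0=\theta_0(\eta,\beta,\gamma)>0$ such that, in probability, $\operatorname{err}(W_\infty)\to1/2$ if $\theta<\theta_0$ and $\operatorname{err}(W_\infty)\to0$ if $\theta\ge1$.*

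The same term can also solve a nonlinear problem. In the *XOR distribution* there are four equally likely clusters $\pm\mu_1,\pm\mu_2$, where $\mu_1\perp\mu_2$ and $\|\mu_1\|=\|\mu_2\|$. The clean label is $+1$ on $\pm\mu_1$ and $-1$ on $\pm\mu_2$. Every label is flipped with probability $\eta<1/2$.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, let the data come from the XOR distribution with $\|\mu_1\|^2/\sqrt d\to\theta\in(0,\infty)$. Then $\operatorname{err}(W_\infty)\to0$ in probability. If $\gamma>0$, then with high probability the limiting direction of gradient flow on the same network and data has error exactly $1/2$, from every initialization.*

The proofs for this section are in Appendix D.

## 6 Proof intuition

Suppose the inputs are the standard basis vectors of $\mathbb R^n$. The identity $\phi(t)=\gamma_1t+\gamma_2|t|$ gives two ways to reach margin of order one. The linear part can use the rank-one matrix $a\mathbf y^\top$, whose Schatten norms all equal $\sqrt n$. The absolute value can use a code matrix with orthonormal columns, whose norm is $n^{1/p}$. The two costs are comparable at $p=2$, and the code is far cheaper when $p>2$.

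It still pays to add a little of the linear solution. A spike with singular value $\sigma$ adds about $\sigma/\sqrt n$ to each margin. This allows all $n$ singular values of the code to shrink by that amount, saving about $\sigma\sqrt n$ in $\|W\|_{S_p}^p$ at a cost of $\sigma^p$. The optimal size is therefore $\sigma\asymp s$.

Now return to Gaussian data. The noise in a test input has an order-one coordinate along each training input. A neuron in $J_c$ adds up $n_c$ of these coordinates, and the absolute value stops different neurons from cancelling. The output therefore has an offset of order $\sqrt{n_+}-\sqrt{n_-}\asymp\eta\sqrt n$. The signal passes through the spike and contributes about $s\sqrt n\,\|\mu\|^2/\sqrt d=\theta_n\sqrt n$. The threshold is the point where these two terms balance.

For Muon, the first step keeps the initial signs on matching pairs and reverses them on the other pairs. The first two gradients therefore reinforce each other on matching pairs and partly cancel elsewhere. After this the gradients decay much faster than $\beta^t$, so the momentum keeps this direction forever.

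## 7 Discussion

On nearly orthogonal data, the averaging mechanism of [FVBS23] stops being dominant as soon as the Schatten order exceeds two. Memorization in activation patterns takes over. This raises the signal strength needed to withstand one-sided label noise by a power of $n$, and it allows Muon to learn boundaries that the limit of gradient flow cannot.

The results have several limits. Theorem 4.2 concerns global solutions, and we do not classify all KKT points for $p>2$. The failure mechanism needs unequal frequencies of the observed labels, although any fixed imbalance creates the offset. Proposition 3.4 uses exact orthogonalization and step sizes for which the first two gradients determine the limit to leading order. It does not cover vanishing step sizes or stabilized Newton–Schulz iterations, which can change the implicit bias [WMZ26]. Extending the threshold to these algorithms, to trained output weights and to deeper networks remains open.

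## Appendix A. Proof of Proposition 3.3

We first bound the margins of an arbitrary matrix from above. We then construct a matrix that attains the bound to second order, and compare the two.

Put $\bar e_i=K^{1/2}e_i=Qx_i/\sqrt d$. Definition 3.1 and the identity $K^{1/2}-I=(K^{1/2}+I)^{-1}(K-I)$ give
$$\|K-I\|_{\rm op}\le\epsilon,\qquad\|\bar e_i-e_i\|\le\epsilon/\sqrt n.\tag{6}$$
In terms of $H$, Problem (1) minimizes $\|H\|_{S_p}$ subject to $y_iF(H\bar e_i)\ge g$ for all $i$. We call such $H$ feasible.

### A.1 An upper bound on the margins

**Lemma A.1.** *Let $H\in\mathbb R^{m\times n}$ and $B=A^\top HY$. Let $U$ be a code matrix with $U_{ji}H_{ji}\ge0$ for all $j,i$. For each label $c$,*
$$\frac1g\sum_{i\in I_c}y_iF(He_i)\le\sqrt{n_c}\,r_c(B)+\sum_{i\in I_c}\langle Ue_i,He_i\rangle.$$

*Proof.* For $j\in J_b$ and $i\in I_c$, put $t_{ji}=bc\,H_{ji}$. The sum of $t_{ji}$ over $J_b\times I_c$ is $\sqrt{mn_c/2}\,B_{bc}$. A matching pair contributes $(\gamma_1t_{ji}+\gamma_2|t_{ji}|)/\sqrt m$ to $y_iF(He_i)$. Any other pair contributes $\min(t_{ji},\gamma t_{ji})/\sqrt m$. Sum these contributions, use that a sum of minima is at most the minimum of the sums, and divide by $g$. ∎

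Suppose $H$ is feasible. By (6), $y_iF(He_i)\ge g-\epsilon\|H\|_{\rm op}/\sqrt n$. Sum Lemma A.1 over $c$ and substitute $2\langle U,H\rangle=n+\|H\|_F^2-\|H-U\|_F^2$. Since $n_c/n\to\rho_c$, this gives
$$\tfrac12\|H-U\|_F^2\le\tfrac12\big(\|H\|_F^2-n\big)+\sqrt n\,r(B)+o\big(\sqrt n\,\|H\|_{\rm op}\big).\tag{7}$$

### A.2 A matching construction

Take a Sylvester–Hadamard matrix of order $n'\in(n,2n]$ and choose $n_c$ of its non-constant columns. Stack as many copies of these columns as fit in the block $J_c\times I_c$, using $m'\ge m/2-2n$ rows. Do this for both $c$, set all other entries to zero, and divide by $\sqrt{m'}$. The resulting matrix $U^\star$ has orthonormal columns, and $A^\top U^\star=0$.

For a bounded $2\times2$ matrix $B$ and numbers $D_\pm\in[0,2]$, define
$$H^\star=sABY^\top+U^\star D(I-YY^\top),\qquad D=\operatorname{diag}(D_{y_1},\dots,D_{y_n}).$$
The matrix $D$ commutes with $YY^\top$. Hence the singular values of $H^\star$ are those of $sB$, together with each $D_c$ repeated $n_c-1$ times.

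For $i\in I_c$, the first term of $H^\star e_i$ is constant on each of $J_+$ and $J_-$. The second is supported on $J_c$ and sums to zero. Therefore
$$\frac{y_iF(H^\star e_i)}g=\frac{s\,r_c(B)}{\sqrt{n_c}}+\sqrt{\frac2m}\sum_{j\in J_c}|H^\star_{ji}|.$$
The last term is at least
$$\sqrt{2m'/m}\,\langle U^\star e_i,H^\star e_i\rangle=\sqrt{2m'/m}\,D_c(1-1/n_c)=D_c-O(1/n).$$
Using (6) and $\|H^\star\|_{\rm op}=O(s)$, we conclude that
$$y_iF(H^\star\bar e_i)/g\ \ge\ D_c+s\,r_c(B)/\sqrt{n_c}-o(s/\sqrt n).\tag{8}$$

### A.3 The case $p<\infty$

Here $s\to\infty$, $s=o(\sqrt n)$ and $s^p=s\sqrt n$. Let $r^\star\ge0$ be the maximum value in (3). By (8), $H^\star$ is feasible with $B=B^\star$ and suitable $D_c=1-s\,r_c(B^\star)/\sqrt{n_c}+o(s/\sqrt n)$. Expanding $D_c^p$ to first order produces a total quadratic remainder $O(s^2)=o(s^p)$. So every solution $H$ satisfies
$$\tfrac1p\big(\|H\|_{S_p}^p-n\big)\le-s^pr^\star+o(s^p).\tag{9}$$

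Let $\chi(\sigma)=(\sigma^p-1)/p-(\sigma^2-1)/2$. This is nonnegative because $t\mapsto t^{p/2}$ is convex. With $B=A^\top HY$, adding (7) and (9) gives
$$\sum_{k=1}^n\chi(\sigma_k(H))+\tfrac12\|H-U\|_F^2\le\sqrt n\,r(B)-s^pr^\star+o\big(s^p+\sqrt n\,\|H\|_{\rm op}\big).\tag{10}$$
In particular $\chi(\sigma_1(H))\le C\sqrt n\,\sigma_1(H)+o(s^p)$, which forces $\|H\|_{\rm op}=O(s)$.

Put $\bar H=H/s$ and $\bar B=B/s$. For $\sigma=O(s)$ we have $\chi(\sigma)/s^p=(\sigma/s)^p/p+o(1)$. Keep the first three terms of the sum in (10), divide by $s^p$, and rearrange:
$$\frac1p\Big(\sum_{k\le3}\sigma_k(\bar H)^p-\|\bar B\|_{S_p}^p\Big)+\frac{\|H-U\|_F^2}{2s^p}+\Big(r^\star-r(\bar B)+\frac1p\|\bar B\|_{S_p}^p\Big)\le o(1).$$
The first term is nonnegative because $\sigma_k(\bar B)\le\sigma_k(\bar H)$. The third is nonnegative by the definition of $r^\star$. Hence all three terms tend to zero.

The second term gives part 1, since $s^p\le n$. The third gives $\bar B\to B^\star$, by boundedness of $\bar B$ and uniqueness of the maximizer. The first gives $\sigma_3(\bar H)\to0$ and $\sigma_k(\bar H)\to\sigma_k(B^\star)$ for $k=1,2$.

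Let $\bar H_2$ be a best rank-two approximation of $\bar H$. Then $\bar H_2=\bar H+o(1)$, $\|\bar H_2\|_F\to\|B^\star\|_F$ and $A^\top\bar H_2Y\to B^\star$. Consequently
$$\|\bar H_2-AB^\star Y^\top\|_F^2=\|\bar H_2\|_F^2-2\langle A^\top\bar H_2Y,B^\star\rangle+\|B^\star\|_F^2\to0,$$
which proves part 2.

### A.4 The case $p=\infty$

Let $n_{\max}=\max_cn_c$. Apply (8) with $D_+=D_-=t$ and $B=tI$, so that $\|H^\star\|_{\rm op}=t$. It follows that every solution satisfies
$$\|H\|_{\rm op}\le1-\frac{\gamma_1}{\gamma_2\sqrt{n_{\max}}}+o(n^{-1/2})\le1.\tag{11}$$
Thus $\|H\|_F^2\le n$, and (7) gives $\|H-U\|_F^2=O(\sqrt n)$. This proves part 1, and also $\|H\|_{\rm op}\ge\|H\|_F/\sqrt n\ge1-o(1)$.

Now let $B=A^\top HY$. Lemma A.1 and feasibility give $1-o(n^{-1/2})\le r_c(B)/\sqrt{n_c}+\|H\|_{\rm op}$. Together with (11), this yields $\gamma_2r_c(B)\ge\gamma_1\sqrt{n_c/n_{\max}}-o(1)$.

Let $R=\begin{pmatrix}\gamma_1&\gamma\\\gamma&\gamma_1\end{pmatrix}$. Then $R\succeq\gamma_2I$ and $\gamma_2\sum_cr_c(B)\le\operatorname{tr}(RB)$. Since $\|B\|_{\rm op}\le1$, the symmetric part of $I-B$ is positive semidefinite. Hence
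$$\gamma_2\operatorname{tr}(I-B)\le\operatorname{tr}(R(I-B))\le\gamma_1\Big(1-\sqrt{\rho_{\min}/\rho_{\max}}\Big)+o(1)\le2\gamma_1|\rho_+-\rho_-|+o(1).$$
Finally, $\|HY-A\|_F^2\le4-2\operatorname{tr}B=2\operatorname{tr}(I-B)$. This proves part 3. ∎

## Appendix B. Proof of Proposition 3.4

### B.1 Preliminary lemmas

We use the following perturbation bound [Li95]. If $M,M'\in\mathbb R^{m\times n}$ have rank $n$, then in both the spectral and the Frobenius norm,
$$\|\operatorname{polar}(M)-\operatorname{polar}(M')\|\le3\|M-M'\|/\sigma_n(M).\tag{12}$$

**Lemma B.1.** *Let $b$ be a unit vector, and suppose the Gram matrix of $[b,T]$ is within a sufficiently small $\delta$ of the identity in spectral norm. For $v\ne0$, put $\hat v=v/\|v\|$. Then $\sigma_n(bv^\top+T)\ge1/2$ and*
$$\operatorname{polar}(bv^\top+T)=b\hat v^\top+T(I-\hat v\hat v^\top)+O(\delta+1/\|v\|).$$

*Proof.* The matrix $T'=\operatorname{polar}((I-bb^\top)T)$ has orthonormal columns orthogonal to $b$, and $T'=T+O(\delta)$. The Gram matrix of $bv^\top+T'$ is $I+vv^\top$. So its singular values are at least one, and its polar factor is
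$$\frac{\|v\|b+T'\hat v}{\sqrt{1+\|v\|^2}}\,\hat v^\top+T'(I-\hat v\hat v^\top).$$
Now apply (12). ∎

The vectors $\xi_j=(\xi_{ji})_{i\le n}$ are independent copies of $\xi=\operatorname{sign}(\zeta)$, where $\zeta\sim\mathsf N(0,K)$.

**Lemma B.2.** *We have $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I+O(\epsilon)$. For every $w\in\mathbb R^n$, the variable $\langle w,\xi\rangle$ has sub-Gaussian norm $O(\|w\|)$. Moreover, $\xi$ can be coupled with a uniform $\xi'\in\{\pm1\}^n$ so that $\mathbb E\langle w,\xi-\xi'\rangle^2\le C\sqrt\epsilon\,\|w\|^2$ for all $w$.*

*Proof.* The mean vanishes by symmetry. For $i\ne k$,
$$\mathbb E\xi_i\xi_k=\tfrac2\pi\arcsin\big(K_{ik}/\sqrt{K_{ii}K_{kk}}\big)=O(\epsilon/n).$$

Write $\zeta=\zeta'+\zeta''$ with independent Gaussian summands, where $\zeta'\sim\mathsf N(0,(1-\epsilon)I)$ and $\operatorname{Cov}(\zeta'')\preceq2\epsilon I$. Given $\zeta''$, the coordinates of $\xi$ are independent with means $\vartheta(\zeta_i'')$. The function $\vartheta$ is odd, and it is 1-Lipschitz for small $\epsilon$. By Gaussian concentration, $\sum_iw_i\vartheta(\zeta''_i)$ has sub-Gaussian norm $O(\sqrt\epsilon\|w\|)$. Hoeffding's inequality, applied conditionally to the remainder, proves the sub-Gaussian bound.

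Take $\xi'=\operatorname{sign}(\zeta')$. Then $\mathbb P(\xi_i\ne\xi_i')\le\mathbb P(|\zeta_i'|\le|\zeta_i''|)\le C\sqrt\epsilon$. Given $\zeta''$, the differences $\xi_i-\xi_i'$ are independent with means $\vartheta(\zeta_i'')$. Adding the expected conditional variance to the second moment of the conditional mean proves the last claim. ∎

### B.2 The trajectory

Put $\kappa=\alpha\sqrt d$ and $\delta=\epsilon+n^{-1/2}$. By (4), $\kappa\delta\to0$ and $\delta\log n\to0$.

We first fix a high-probability event. By the covariance bound for sub-Gaussian vectors [Ver18, Theorem 4.6.1], the empirical second moment matrix of the vectors $(1,\xi_j)$ over each of $J_+$ and $J_-$ is within $O(\sqrt{n/m})$ of its expectation. On this event,
$$[a,U_0,U_0']^\top[a,U_0,U_0']=I+O(\delta).\tag{13}$$
By $\chi^2$ concentration we may also assume $\max_i\|W_0x_i\|=O(\omega\sqrt{md})=o(n^{-1/2})$. For real $b,b'$, equation (13) implies
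$$y_iF\big((bU_0+b'U_0')e_i\big)=g(|b|-|b'|)+O\big(\delta(|b|+|b'|)\big).\tag{14}$$

Let $\Lambda_t$ be diagonal with entries $\ell'(y_if(x_i;W_t))/\ell'(0)$. Define
$$(T_t)_{ji}=a_jy_i\operatorname{sign}\big((W_tx_i)_j\big),\qquad S_t=\gamma_1a\mathbf y^\top+\gamma_2T_t,$$
where the sign at zero is the number in $[-1,1]$ corresponding to $\phi'(0)$. The columns of $S_t$ have norm at most one, and $-\nabla\hat L(W_t)$ is a fixed positive multiple of $S_t\Lambda_tX$. Hence $\operatorname{polar}(M_t)=V_tQ$, where
$$V_t=\operatorname{polar}(P_t),\qquad P_t=\sum_{l\le t}\beta^{-l}S_l\Lambda_lK^{1/2},\qquad W_tx_i=W_0x_i+\kappa\sum_{l<t}V_l\bar e_i.\tag{15}$$
Write $\mathcal V(T)=a\hat y^\top+T(I-\hat y\hat y^\top)$. If $T=O(1)$, then $\mathcal V(T)\bar e_i=Te_i+O(\delta)$ for every $i$.

**Step 1: the first update.** We have $T_0=(U_0-U_0')/\sqrt2$ and $\Lambda_0=I+o(n^{-1/2})$. Apply Lemma B.1 with $b=a$, $T=T_0\Lambda_0K^{1/2}$ and $v=(\gamma_1/\gamma_2)K^{1/2}\Lambda_0\mathbf y$. It gives $V_0=\mathcal V(T_0)+O(\delta)$. By (14) and (15), all outputs $f(x_i;W_1)$ are $O(\kappa\delta)=o(1)$. Thus $\Lambda_1=I+o(1)$.

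**Step 2: the signs after one update.** We claim that with high probability
$$\big\|T_1-(U_0+U_0')/\sqrt2\big\|_F=o(1).\tag{16}$$
The proof replaces the random normalization in $V_0$ by a deterministic one. Define
$$\Phi=[a,T_0],\qquad\Sigma=\mathbb E\,\Phi^\top\Phi,\qquad N=\begin{pmatrix}\gamma_1\mathbf y^\top\\\gamma_2I\end{pmatrix}K^{1/2},\qquad\Theta=N(N^\top\Sigma N)^{-1/2}.$$
The matrices $\Sigma,N,\Theta$ are deterministic, and $S_0K^{1/2}=\Phi N$. Row $j$ of $\Phi$ is $a_j(1,y_1\xi_{j1},\dots,y_n\xi_{jn})$, so $\Sigma=\operatorname{diag}(1,I+O(\epsilon))$. Applying Lemma B.1 to $\Sigma^{1/2}\Theta=\operatorname{polar}(\Sigma^{1/2}N)$ gives
$$\Theta=\begin{pmatrix}\hat y^\top\\I-\hat y\hat y^\top\end{pmatrix}+O(\delta).$$
Consequently every column of $\Theta'=\Theta K^{1/2}-\binom{0}{I}$ has norm $O(\delta)$.

Let $\Phi'=\Phi(\Phi^\top\Phi)^{-1/2}\Sigma^{1/2}$. Its Gram matrix is $\Sigma$, so $\operatorname{polar}(\Phi'N)=\Phi'\Theta$ and $\sigma_n(\Phi'N)\ge\gamma_2/2$. Also $\Phi'=\Phi+O(\sqrt{n/m})$, while $\|N\|_F$ and $\|\Theta\|_F$ are $O(\sqrt n)$. The Frobenius form of (12) gives
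$$\|V_0-\Phi\Theta\|_F\le C\big(n/\sqrt m+\|\Lambda_0-I\|_F\big)=o(1).$$
By (15), it follows that
$$\kappa^{-1}W_1X^\top=T_0+\Phi\Theta'+E,\qquad\|E\|_F=o(1).$$

All entries of $T_0$ have modulus $m^{-1/2}$. At most $4m\|E\|_F^2=o(m)$ entries of $E$ have modulus at least $m^{-1/2}/2$. By Lemma B.2, the expected number of such entries in $\Phi\Theta'$ is at most $2mn\exp(-1/(C\delta^2))=o(m)$. By Markov's inequality, with high probability $W_1X^\top$ and $T_0$ have the same signs outside $o(m)$ entries. Wherever they agree, $(T_1)_{ji}=\xi_{ji}/\sqrt m$. Each other entry contributes at most $4/m$ to the squared norm in (16), which proves the claim.

**Step 3: the second update.** Steps 1 and 2 give
$$T_0\Lambda_0+\beta^{-1}T_1\Lambda_1=\sqrt{1+\beta^{-2}}\;T_\beta+o(1),\qquad(\Lambda_0+\beta^{-1}\Lambda_1)\mathbf y=(1+\beta^{-1})\mathbf y+o(\sqrt n).$$
By (13) and Lemma B.1, $V_1=\mathcal V(T_\beta)+o(1)$ and $\sigma_n(P_1)\ge\gamma_2/2$.

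**Step 4: all later updates.** We show by induction that $\|V_t-V_1\|_{\rm op}\le1/n$ for all $t\ge1$. Let $t\ge2$ and suppose this holds at times $1,\dots,t-1$. For $2\le l\le t$, equation (15) gives
$$W_lx_i=\kappa\big[(T_0+(l-1)T_\beta)e_i+l\cdot o(1)\big],$$
uniformly in $i$, $l$ and $t$. By (14), for a constant $c_1>0$,
$$y_if(x_i;W_l)\ge\kappa\big[g(l-1)(\beta_1-\beta_2)-l\cdot o(1)\big]\ge c_1\kappa l.\tag{17}$$
Hence $\|\Lambda_l\|_{\rm op}\le2e^{-c_1\kappa l}$. Since $\|S_l\|_{\rm op}\le\sqrt n$ and $\kappa\gg\log n$,
$$\|P_t-P_1\|_{\rm op}\le C\sqrt n\sum_{l\ge2}\big(e^{-c_1\kappa}/\beta\big)^l=o(1/n).$$
Now (12) completes the induction.

The same estimate shows that $P_t$ converges to a matrix of rank $n$. So $V_t$ converges to some $V_\infty=\mathcal V(T_\beta)+o(1)$, and $W_t/(\alpha t)\to W_\infty=V_\infty Q$. Interpolation and convergence of the loss follow from (17).

Finally, $\|W_\infty\|_{\rm op}=1$, and by (14) the margin of $W_\infty$ is $g\sqrt d\,(\beta_1-\beta_2+o(1))$. The optimal margin is $g\sqrt d\,(1+o(1))$ by part 3 of Proposition 3.3. Since $\beta_1-\beta_2=\beta\sqrt{2/(1+\beta^2)}$, the proof is complete. ∎

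## Appendix C. Proofs for Section 4

### C.1 Preliminary lemmas

*Proof of Lemma 4.1.* Bernstein's inequality, the Gaussian tail bound and a union bound show that, with high probability, for all indices,
$$|\langle z_i,z_l\rangle-d\,\mathbb 1\{i=l\}|\le C\sqrt{d\log n},\qquad|\langle z_i,\mu^{(q)}\rangle|\le C\|\mu^{(q)}\|\sqrt{\log n}.$$
Expand $\langle x_i,x_l\rangle$ and use $\|\mu^{(q)}\|\le\sqrt d$. The bound on $n_c$ follows from Hoeffding's inequality. ∎

The next lemma converts the structure of a solution into its test output.

**Lemma C.1.** *Let $\bar W\in\mathbb R^{m\times d}$, let $U$ be a code matrix, and let $Q\in\mathbb R^{n\times d}$ have orthonormal rows. If $x\sim\mathsf N(\mu_0,I_d)$, then $\operatorname{Var}F(\bar Wx)\le\|\bar W\|_{\rm op}^2$. Moreover, for every $b\in\mathbb R^2$,*
$$\Big|\mathbb EF(\bar Wx)-\sqrt{\tfrac n2}\Big[\psi\big(b_+,\sqrt{\tfrac{n_+}n}\big)-\psi\big(-b_-,\sqrt{\tfrac{n_-}n}\big)\Big]\Big|\le\|\bar W-UQ\|_F+\|\bar W\mu_0-\sqrt nAb\|.$$

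*Proof.* The variance bound is the Gaussian Poincaré inequality. Write $x=\mu_0+z$. The expected distance between $\bar Wx$ and $h=\sqrt nAb+UQz$ is at most the right-hand side. For $j\in J_c$, the coordinate $h_j$ has the law of $\sqrt{2n/m}\,(cb_c+\sqrt{n_c/n}\,Z)$. So $\mathbb EF(h)$ is the subtracted term on the left, and the claim follows because $F$ is 1-Lipschitz. ∎

**Lemma C.2.** *If $\gamma^2\le\rho_{\min}/\rho_{\max}$, then $B^\star$ has positive diagonal entries and nonnegative off-diagonal entries.*

*Proof.* Write $B=B^\star$, and let $G$ be the gradient of $\frac1p\|\cdot\|_{S_p}^p$ at $B$. By optimality, $G$ is a supergradient of $r$ at $B$. That is,
$$\gamma_2G_{cc}=\gamma_1\sqrt{\rho_c},\qquad\gamma_2G_{-c,c}=\lambda_c\sqrt{\rho_c},\qquad\lambda_c\in[\gamma,1],$$
with $\lambda_c=\gamma$ if $B_{-c,c}>0$ and $\lambda_c=1$ if $B_{-c,c}<0$.

Write $G=O_1\operatorname{diag}(\sigma_1,\sigma_2)O_2^\top$. Then $B=O_1\operatorname{diag}(\sigma_1',\sigma_2')O_2^\top$ with $\sigma_k'=\sigma_k^{1/(p-1)}$, and the cofactor matrix of $G$ is $\pm O_1\operatorname{diag}(\sigma_2,\sigma_1)O_2^\top$. It follows that
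$$B=t_1G+t_2\operatorname{cof}(G)\qquad\text{with } t_1\pm t_2>0.$$
Indeed, if $\sigma_1=\sigma_2$ we may take $t_2=0$. Otherwise the numbers $t_1\pm t_2$ are the two ratios $(\sigma_1'\pm\sigma_2')/(\sigma_1\pm\sigma_2)$, in some order. Therefore $\operatorname{tr}B=(t_1+t_2)\operatorname{tr}G>0$, and
$$B_{+-}+B_{-+}=(t_1-t_2)(G_{+-}+G_{-+})\ge0,\qquad B_{+-}-B_{-+}=(t_1+t_2)(G_{+-}-G_{-+}).$$

Suppose $B_{-c,c}<0$. The first identity gives $B_{c,-c}>0$. Then $\gamma_2(G_{-c,c}-G_{c,-c})=\sqrt{\rho_c}-\gamma\sqrt{\rho_{-c}}\ge0$, which contradicts the second identity. So the off-diagonal entries are nonnegative.

If both vanish, then $G$ is diagonal and $\det G>0$. Otherwise $\lambda_+\lambda_-\le\gamma<\gamma_1^2$, and again $\det G>0$. Hence $\det B>0$, so $B_{++}B_{--}>0$. Since the trace is positive, both diagonal entries are positive. ∎

### C.2 Proof of Theorem 4.2

Let $\tilde{\mathbf y}$ be the vector of clean training labels. With high probability the conclusions of Lemma 4.1 hold, and so do
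$$\big\|X\mu-\|\mu\|^2\tilde{\mathbf y}\big\|\le2\sqrt n\|\mu\|,\qquad Y^\top\tilde{\mathbf y}/\sqrt n=v+o(1),\qquad\|\tilde{\mathbf y}-\mathbf y\|^2/n=2\eta+o(1).$$
We work on this event. Since $s\|\mu\|/\sqrt d=(\theta_ns/\sqrt d)^{1/2}=o(1+\theta_n)$,
$$sQ\mu=sK^{-1/2}X\mu/\sqrt d=\theta_n\tilde{\mathbf y}+o\big((1+\theta_n)\sqrt n\big).\tag{18}$$
The matrix $\bar W=HQ$ defines the same classifier as $W$. All estimates below are uniform over the solutions.

**Part (a).** Part 2 of Proposition 3.3 and (18) give
$$\bar W\mu=\theta_n\sqrt nAu+o\big((1+\theta_n)\sqrt n\big),\qquad\|\bar W\|_{\rm op}=O(s)=o(\sqrt n).$$
Part 1 gives $\|\bar W-UQ\|_F=o(\sqrt n)$. Apply Lemma C.1 with $b=\tilde y\theta_nu$, followed by Chebyshev's inequality. With probability $1-o(1)$ over a test input with clean label $\tilde y$,
$$\sqrt{2/n}\,f(x;\bar W)=\Psi(\tilde y\theta_n)+o(1+\theta_n).\tag{19}$$

The assumption on $\eta$ is the hypothesis of Lemma C.2, so $u_+,u_->0$. Hence $\Psi$ is continuous and strictly increasing, and $\Psi(t)/t$ has positive limits as $t\to\pm\infty$. Also
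$$\Psi(0)=\gamma_2\sqrt{2/\pi}\,(\sqrt{\rho_+}-\sqrt{\rho_-})\ge\gamma_2\eta/\sqrt\pi>0.\tag{20}$$
So $\Psi$ has a unique zero $-\theta_*<0$. By (19), the positive cluster is classified correctly with probability $1-o(1)$ for every $\theta$. With probability $1-o(1)$, the negative cluster is labeled positive if $\theta<\theta_*$ and negative if $\theta>\theta_*$.

**Part (b), failure.** Take $c_0\le1$, and let $H$ be feasible with norm within the stated factor of the minimum. By (11), $\|H\|_{\rm op}\le1+c_0\eta^2\le2$. Then (7) gives $\|H-U\|_F^2\le3c_0\eta^2n+O(\sqrt n)$, and (18) gives $\|\bar W\mu\|\le(2\theta+o(1))\sqrt n$. By Lemma C.1 with $b=0$ and the calculation in (20), on either cluster
$$\mathbb Ef(x;\bar W)\ge\sqrt n\Big(\gamma_2\eta/\sqrt{2\pi}-\sqrt{3c_0}\,\eta-2\theta-o(1)\Big),$$
while the variance is at most $4$. If $c_0$ is small and $\theta<c_0\eta$, both clusters are labeled positive with probability $1-o(1)$.

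**Part (b), success.** We have $\hat y=Y(\sqrt{n_+/n},\sqrt{n_-/n})^\top$ and $a=A(1,1)^\top/\sqrt2$. Part 3 of Proposition 3.3 and the bound on $\|\tilde{\mathbf y}-\mathbf y\|$ therefore give
$$\|H\tilde{\mathbf y}/\sqrt n-a\|\le C_\gamma\sqrt\eta+o(1),\tag{21}$$
where $C_\gamma$ depends only on $\gamma$. Also $F(\pm a)=\pm\gamma_1$, and $\|\bar Wz\|\le\|Qz\|=(1+o(1))\sqrt n$ with probability $1-o(1)$. By (18), with this probability,
$$\tilde yf(x;\bar W)\ge\sqrt n\big[\theta_n(\gamma_1-C_\gamma\sqrt\eta)-1-o(1+\theta_n)\big].$$
Since $\gamma_1\ge1/2$, this is positive when $C_\gamma\sqrt\eta\le1/4$ and $\theta>4$.

**Part (c).** For $p<\infty$, equation (19) and the monotonicity of $\Psi$ remain valid at $\eta=0$. For $p=\infty$, equations (18) and (21) give (19) with $u=(1,1)^\top/\sqrt2$. In both cases $\Psi(0)=0$, so $\Psi(\tilde y\theta)$ has the sign of $\tilde y$. ∎

### C.3 Proof of Proposition 4.3

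We use Proposition 3.4 of [FVBS23], which states the following. Let $\gamma\in(0,1)$ and $R_0=\max_i\|x_i\|/\min_i\|x_i\|$. Suppose that
$$\min_i\|x_i\|^2\ge PR_0^2\,n\max_{i\ne l}|\langle x_i,x_l\rangle|\qquad\text{for some }P\ge3\gamma^{-3}.$$
Then every Frobenius KKT point has the decision rule $\operatorname{sign}\langle w,x\rangle$, where
$$w=\sum_i\lambda_iy_ix_i,\qquad1\le\lambda_i\le\frac{R_0^2}{\gamma^2}\Big(1+\frac2{\gamma PR_0^2-2}\Big).\tag{22}$$
Gradient flow on $\hat L$ converges in direction to such a point from every initialization.

By Lemma 4.1 we have $R_0\to1$ and may take $P\to\infty$, so $\lambda_i\le\gamma^{-2}+o(1)$. With high probability a fraction $\eta/2+o(1)$ of the labels is wrong and $\sum_i|\langle z_i,\mu\rangle|\le2n\|\mu\|$. The assumptions imply $\|\mu\|\to\infty$, so
$$\langle w,\mu\rangle\ge n\|\mu\|^2\Big(1-\frac\eta2-\frac\eta{2\gamma^2}-o(1)\Big)\ge\frac{n\|\mu\|^2}5.$$
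By (6), $\|w\|^2=O(nd)$. The error equals $\mathbb P(Z\ge\langle w,\mu\rangle/\|w\|)$, and the claim follows. ∎

### C.4 Proof of Theorem 4.4

In this proof, let $Q$ be the polar factor of the matrix with rows $z_1,\dots,z_n$. With high probability its singular values are $\sqrt d\,(1+O(\sqrt{n/d}))$, and $n_c/n=\rho_c+o(1)$. Since $\|\mu\|=o(\sqrt d)$,
$$\max_i\|x_i/\sqrt d-Q^\top e_i\|=o(1).$$

Rescale a solution as $\bar W=g\sqrt d\,W$. The matrix $U^\star$ of Section A.2 satisfies $y_iF(U^\star e_i)=g\sqrt{2m'/m}=g(1-o(1))$. A multiple $(1+o(1))U^\star Q$ therefore meets the rescaled margin constraints, and it still does after its rows are projected onto the span of the data. Thus $\|\bar W\|_{\rm op}\le1+o(1)$. As $\bar W$ has rank at most $n$, we get $\|\bar W\|_F^2\le n+o(n)$.

Lemma A.1, applied to $H=\bar WQ^\top$, gives a code matrix $U$ with $\langle UQ,\bar W\rangle\ge n-o(n)$. Hence $\|\bar W-UQ\|_F=o(\sqrt n)$. Also $\|\bar W\mu\|=o(\sqrt n)$ by assumption. By Lemma C.1 with $b=0$, the output on either cluster has variance $O(1)$ and mean at least $(\gamma_2\eta/\sqrt{2\pi}-o(1))\sqrt n$. Both clusters are therefore labeled positive with probability $1-o(1)$. ∎

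## Appendix D. Proofs for Section 5

*Proof of Theorem 5.1.* Lemma 4.1 gives $\epsilon=O(n\sqrt{\log n/d})$. So (4) holds and Proposition 3.4 applies.

Let $x=\mu^{(q)}+z$ and $\zeta=Qz$. Conditionally on the data and the initialization, $\zeta\sim\mathsf N(0,I_n)$, so $\zeta$ is independent of both. As in (18), $Qx=h+o(\sqrt n)$, where $h_i=\Gamma_{qq_i}+\zeta_i$ and $q_i$ is the cluster of $x_i$. Put $h'=h-\nu_q\mathbf y$. By the law of large numbers and the Gaussian tail bound, in probability,
$$\langle\hat y,h\rangle/\sqrt n\to\nu_q,\qquad\frac1n\sum_{i\in I_c}(h_i')^2\to\tau_{q,c},\qquad\max_i|h_i'|/\sqrt n\to0.$$
Proposition 3.4 now gives $W_\infty x=\sqrt n\,\nu_qa+T_\beta h'+o(\sqrt n)$. Therefore
$$\frac{2f(x;W_\infty)}{\sqrt n}=\sum_c c\cdot\frac2m\sum_{j\in J_c}\phi\big(c\nu_q+\langle w^{(c)},\xi_j\rangle\big)+o(1),$$
where $w_i^{(c)}$ equals $\sqrt{2/n}\,\beta_1h_i'$ for $i\in I_c$ and $\sqrt{2/n}\,\beta_2h_i'$ otherwise. In probability, $\|w^{(c)}\|\to\varsigma_{q,c}$ and $\max_i|w_i^{(c)}|\to0$.

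Condition on the data and on $z$. The summands are then independent with bounded variance, so each average is within $o(1)$ of its expectation with high probability. By Lemma B.2, replacing $\xi_j$ with a uniform sign vector changes that expectation by $o(1)$. Lindeberg's theorem, together with the bounded second moments, shows that the expectation tends to $\psi(c\nu_q,\varsigma_{q,c})$. Finally, $\psi(\nu_q,\varsigma_{q,+})-\psi(-\nu_q,\varsigma_{q,-})=\Psi_q$. ∎

If $\Psi_q\ne0$, Markov's inequality turns this into a statement about the trained network: with high probability, it assigns the label $\operatorname{sign}\Psi_q$ to a fraction $1-o(1)$ of cluster $q$. We also note that if $\nu_q=0$, then $\Psi_q$ has the sign of
$$\tau_{q,+}-\tau_{q,-}=\mathbb E\big[y'(1+\Gamma_{qq'}^2)\big],\tag{23}$$
because $\varsigma_{q,+}^2-\varsigma_{q,-}^2=2(\beta_1^2-\beta_2^2)(\tau_{q,+}-\tau_{q,-})$.

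*Proof of Corollary 5.2.* At $\theta=0$ we have $\nu_q=0$, and (23) equals $\eta>0$ for both clusters. By continuity, both scores $\Psi_q$ are positive for all sufficiently small $\theta$. This proves the first claim.

In general, for the cluster with clean label $\tilde y$,
$$\nu_q=\tilde y(1-\eta)\theta,\qquad\tau:=\tau_{q,+}+\tau_{q,-}=1+\theta^2\big(1-(1-\eta)^2\big).$$
We have $|\varsigma_{q,+}-\varsigma_{q,-}|\le\sqrt{2\tau}$, $\mathbb E|Z|=\sqrt{2/\pi}$ and $\gamma_2\le\gamma_1$. Hence
$$\tilde y\Psi_q\ge2\gamma_1\big[(1-\eta)\theta-\sqrt{\tau/\pi}\big].$$
For $\eta\le1/4$ and $\theta\ge1$, the bracket is at least $\theta\big(3/4-\sqrt{23/(16\pi)}\big)>0$. ∎

*Proof of Corollary 5.3.* Opposite clusters have the same label distribution, so $\nu_q=0$. For a cluster with clean label $\tilde y$, the quantity (23) equals $\tilde y(1-2\eta)\theta^2/2$. Every cluster therefore receives its clean label.

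For gradient flow, Lemma 4.1 and (22) show that the limiting decision rule is $\operatorname{sign}\langle w,x\rangle$ with $w\ne0$. The law of $(x,\tilde y)$ is invariant under $x\mapsto-x$, so this rule has error exactly $1/2$. ∎
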